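# Computable Priors That Match Any Computable Code on Compact Estimable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a computable model of discrete data that has a computably compact parameter space and a consistent estimator. We show that every computable sequential code is matched on this model by a Bayesian code with a computable prior. At every parameter, random or not, the expected supremum of the excess code length over all sample sizes is at most $1+\epsilon$ nats. The estimator need not be computable or uniformly consistent, but without it the statement fails. For memoryless sources over a fixed finite alphabet and a fixed $\epsilon$, a polynomial-time code yields a mixture that can be approximated in randomized polynomial time. When the parameter space consists of all infinite sequences of digits, a computable prior can be improved without bound at a parameter if and only if that parameter is not computably random with respect to it.

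## 1 Introduction

Algorithmic randomness tells us where a given prior succeeds. Vovk and V'yugin [1] showed that a computable Bayesian mixture is optimal for typical data when the parameter is Martin-Löf random with respect to the prior. Dębowski [2] proved the converse for effectively identifiable parameters. He also proposed to repair a failing prior by mixing it with other priors, for which the troublesome parameters are random.

This proposal presupposes that suitable priors can be found. Suppose that we are handed a compression program, written without any prior in mind. It may favour some parameters at some sample sizes and quite different ones later. Can a single computable prior reproduce all these advantages?

We will prove that it can, provided that the model $(P_\theta)$ is computable, computably compact, and admits a consistent estimator. For every computable code $U$ and every $\epsilon>0$ we construct a computable prior $Q$ such that the mixture $Y_Q=\int P_\theta\,dQ(\theta)$ satisfies

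$$\Delta_\theta(Y_Q,U):=\mathbf E_\theta\sup_{n\ge 0}\,\ln\frac{U(x^n)}{Y_Q(x^n)}\le 1+\epsilon\qquad\text{for all }\theta. \tag{1}$$

In particular, the redundancy of $Y_Q$ exceeds that of $U$ by at most $1+\epsilon$ at every parameter and every sample size. So on these models, computable Bayesian codes form a complete class among computable codes, up to a constant that depends neither on the code nor on the dimension.

Complete class theorems go back to Wald [3]. The closest earlier result that we know is due to Ryabko [4]. For any set of processes over a finite alphabet and any predictor, he proved the existence of a prior whose expected excess loss at time $n$ is at most $8\log n+O(\log\log n)$. He named the construction of such priors as the main problem left open. On compact spaces, the natural tool for mere existence is the fixed point argument behind Levin's neutral measure [5], [6, Section 4.3], but it does not give computability. The distinction is real. In Example 5, a noncomputable prior has bounded regret everywhere, whereas every computable mixture has infinite regret somewhere.

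The difficulty is that an algorithm must fix the distribution of the first digits of $\theta$ after inspecting $U$ only up to a finite time. Digits affect the likelihood long before the data reveal them, so the choices at consecutive scales are coupled. We break the coupling by ignoring the regret during the waiting periods between these two moments. The periods are placed at random, so that each sample size is rarely ignored. Between them, the prior mass is divided by multiplicative weights [7], which take the place of Levin's fixed point.

The paper is arranged as follows. Section 2 derives an effective discretization from plain consistency. Section 3 constructs the prior and proves (1). Section 4 shows that the construction takes polynomial time for certain parametric families. Section 5 identifies the parameters at which a given prior can be improved. Section 6 gives examples and tests the assumptions, and Section 7 treats countable unions of models.

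We write $\boldsymbol x=x_1x_2\ldots$ for a sequence over a countable alphabet $\mathbb X$, and $x^n$ for its prefix of length $n$. A *code* $U$ is a probability measure on $\mathbb X^{\mathbb N}$. Its value on the cylinder $[x]$ of a string $x$ is written $U(x)$, and $-\ln U(x)$ is the code length. A code is *computable* if $U(x)$ can be computed from $x$ to any precision, and *positive* if $U(x)>0$ for all $x$. Terms with $U(x^n)=0$ are omitted from the supremum in (1).

**Definition 1.** *A family $(P_\theta)_{\theta\in\Theta}$ of probability measures on $\mathbb X^{\mathbb N}$ is a* compact estimable model *if the following conditions hold.*

(i) *The metric space $(\Theta,d)$ is computably compact. That is, it is compact, it has a dense sequence of* basic points *with uniformly computable distances, and for each rational $r>0$ we can compute finitely many basic points whose open $r$-balls cover $\Theta$.*

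(ii) *The probability $P_\theta(x)$ can be computed to any precision from $x$ and approximations of $\theta$ by basic points.*

(iii) *There are maps $f_n:\mathbb X^n\to\Theta$ such that $f_n(x^n)\to\theta$ in $P_\theta$-probability for every $\theta$.*

A prior $Q$ is *computable* if a randomized algorithm almost surely outputs an infinite sequence of basic points, the $i$-th of which is within $2^{-i}$ of a limit distributed according to $Q$. The mixture $Y_Q$ is then computable. On a space of sequences, this agrees with the definition given for codes.

Condition (iii) is purely statistical and involves no rate. By contrast, the uniformly discretizable models of [2] come with two scales: how many digits of the parameter determine the likelihood, and how much data determine the digits. These two scales are the starting point of our construction, but we derive versions of them instead of assuming them. We leave open whether (1) extends to continuous data and whether a computable prior can attain $\epsilon=0$.

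## 2 Discretization at Every Parameter

We will use the standard fact that a computable real function on a computably compact space has a computable maximum and a computable modulus of uniform continuity, uniformly in the function.

In the proofs we may assume that $\mathbb X$ is finite. Indeed, encoding the $i$-th symbol as $1^i0$ preserves computability of codes and models, and it can only enlarge the supremum in (1). It also preserves (iii). By Dini's theorem, the probability that $n$ symbols occupy more than $N$ bits tends to zero uniformly in $\theta$ as $N\to\infty$. Hence after $N$ bits we may use $f_{n(N)}$, where $n(N)$ grows slowly enough.

Fix a compact estimable model. The first lemma applies convexity in the manner of Kraft [8]. A related effectivization of consistency, for random points of a fixed prior, appears in [9, Section 6].

**Lemma 1.** *Given a rational $\delta>0$, we can compute an integer $t$ and a map $e$ from $\mathbb X^t$ to basic points such that $\mathbf E_\theta\, d(e(x^t),\theta)<\delta$ for all $\theta$.*

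*Proof.* We may assume that the maps $f_n$ take basic values. Their risks $\theta\mapsto\mathbf E_\theta\, d(f_n,\theta)$ are continuous, uniformly bounded, and tend to zero pointwise. Hence they tend to zero weakly in $C(\Theta)$. By Mazur's lemma, some finite convex combination satisfies $\sum_i\lambda_i\mathbf E_\theta\, d(f_i,\theta)<\delta/3$ for all $\theta$.

For given data, choose $e$ among the finitely many values $f_i$ so as to minimize $\sum_i\lambda_i d(e,f_i)$. The minimum is at most $\sum_{i,j}\lambda_i\lambda_j d(f_i,f_j)\le 2\sum_i\lambda_i d(f_i,\theta)$. Thus $d(e,\theta)\le3\sum_i\lambda_i d(f_i,\theta)$, and a suitable map exists. We find one by exhaustive search, since the maximal risk of each candidate is computable. $\square$

A fixed partition of $\Theta$ will not serve us, because the data need not decide the cell of a parameter that lies on a boundary. We therefore use balls of a random radius, as in [10]. Random rounding plays a similar role in replicable learning [11].

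**Lemma 2.** *Given rationals $r,\gamma\in(0,1)$, we can compute a finite set $D$ of basic points, integers $L$ and $t$, and positive rational probability vectors $(v^s_b(x))_{b\in D}$, for $1\le s\le L$ and $x\in\mathbb X^t$, with the following property. For every $\theta$ there are points $b^s(\theta)\in D$ such that $d(b^s(\theta),\theta)<r$ and*

$$\frac1L\sum_{s=1}^L\mathbf E_\theta\big[-\ln v^s_{b^s(\theta)}(x^t)\big]\le\gamma. \tag{2}$$

*Proof.* Let the open $r/2$-balls around $D=\{b_1,\dots,b_m\}$ cover $\Theta$. Choose $L\ge 2\gamma^{-1}(m+1)\ln(4m/\gamma)$ and put $\rho_s=(1+s/L)r/2$. Let $b^s(\theta)$ be the first $b_i$ with $d(\theta,b_i)<\rho_s$.

Take $t$ and $e$ from Lemma 1 for $\delta=r/(8L^2)$, and compute rationals $d_i(x)$ within $r/(8L)$ of $d(e(x),b_i)$. By Markov's inequality, outside an event of probability at most $1/L$ we have $|d_i(x^t)-d(\theta,b_i)|<r/(4L)$ for all $i$. Let $\hat b^s(x)$ be the first $b_i$ with $d_i(x)<\rho_s$, or $b_1$ if there is none.

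For each $i$, at most one $s$ satisfies $|d(\theta,b_i)-\rho_s|<r/(4L)$. Hence, for all but $m$ values of $s$, we have $\hat b^s(x^t)=b^s(\theta)$ outside the above event. The probability of disagreement, averaged over $s$, is thus at most $(m+1)/L$. Put

$$v^s_b(x)=(1-\gamma/4)\mathbf 1_{\{b=\hat b^s(x)\}}+\gamma/(4m).$$

The left side of (2) is at most $-\ln(1-\gamma/4)+L^{-1}(m+1)\ln(4m/\gamma)\le\gamma$. $\square$

We also need protection against very improbable strings. There is a computable prior $Q_0$ whose mixture $Y_0$ satisfies

$$Y_0(x)\ge c_0^{\,n}P_\theta(x)^2\qquad\text{for all }\theta,\ n\ge1,\ x\in\mathbb X^n, \tag{3}$$

with a rational $c_0\in(0,1)$. To obtain it, let $p(x)=\max_\theta P_\theta(x)$. For $n,i\ge1$ and $x\in\mathbb X^n$, give mass $(2|\mathbb X|)^{-n}2^{-i}$ to a basic point at which the probability of $x$ exceeds $p(x)-2^{-i}$. If $p(x)>0$, the index $i$ with $p(x)/4<2^{-i}\le p(x)/2$ yields (3) with $c_0=1/(16|\mathbb X|)$.

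**Lemma 3.** *Assume (3). Given a rational $\epsilon\in(0,1)$, we can compute an integer $H\ge2$ with the following property. For a positive code $U$ and any code $Y'$, put*

$$R_n(Y'):=-\ln\left(\frac{Y'(x^n)}{U(x^n)}+H^{-n}\right).$$

*Then $Y=(1-\epsilon)Y'+\epsilon Y_0$ satisfies, for all $\theta$,*

$$\Delta_\theta(Y,U)\le\mathbf E_\theta\sup_{n\ge1}\max\{0,R_n(Y')\}+\epsilon-\ln(1-\epsilon).$$

*Proof.* Choose a rational $\sigma\in(0,1)$ such that $4\epsilon^{-1}\sum_{n\ge1}(|\mathbb X|\sqrt\sigma/c_0)^n\le\epsilon$, and take $H\ge1/(\epsilon c_0\sigma^2)$.

If $P_\theta(x^n)\ge\sigma^n$, then $\epsilon Y_0(x^n)\ge H^{-n}$, so $\ln[U(x^n)/Y(x^n)]\le R_n(Y')-\ln(1-\epsilon)$. If $0<P_\theta(x^n)<\sigma^n$, then (3) and the inequality $\ln z\le4z^{1/4}$ give

$$\ln\frac{U(x^n)}{Y(x^n)}\le\frac{4}{\epsilon c_0^{\,n}\sqrt{P_\theta(x^n)}}.$$

By the choice of $\sigma$, the expected sum of these last bounds over all $n$ is at most $\epsilon$. $\square$

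## 3 Construction of the Prior

Fix a rational $\epsilon\in(0,1/4)$ and take $H$ from Lemma 3. Put $J=\lceil1/\epsilon\rceil$ and $\gamma_k=\epsilon2^{-k}$ for $k\ge0$. For now, assume that $U$ is positive and has exactly computable rational values.

*Scales.* Put $t_0=0$, $t_1=1$, and $r_0=1$. Given $t_k$ for $k\ge1$, we compute a rational $r_k\in(0,r_{k-1}/2]$ and, for basic points $b$, nonnegative rational functions $B_{k,b}$ on strings of length at most $t_k$. We require that $B_{k,b}(x)\ge\sum_{a\in\mathbb X}B_{k,b}(xa)$ for $|x|<t_k$, and that

$$B_{k,b}\le P_\theta\ \text{ whenever }d(\theta,b)\le6r_k,\qquad \sum_{x\in\mathbb X^{t_k}}B_{k,b}(x)\ge1-\frac{\gamma_k}{Ht_k}. \tag{4}$$

This is possible by uniform continuity. On $\mathbb X^{t_k}$, subtract a small constant from a close rational approximation of $P_b$ and take the positive part. Extend to shorter strings by summation, and take $r_k$ small enough.

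Write $B_{k,b}[\varphi]=\sum_{x\in\mathbb X^{t_k}}B_{k,b}(x)\varphi(x)$. If $\varphi$ is a function of $x^{t_k}$ with $0\le\varphi\le Ht_k$, and $d(\theta,b)\le6r_k$, then (4) gives

$$B_{k,b}[\varphi]\le\mathbf E_\theta\,\varphi\le B_{k,b}[\varphi]+\gamma_k. \tag{5}$$

Next apply Lemma 2 to $r_k$ and $\gamma_k$. This gives a set $D_k$, an integer $L_k$, and a sample size $t_{k+1}$, which we enlarge so that $t_{k+1}\ge2t_k^2$. Thus precision $r_k$ suffices for the likelihood up to time $t_k$, and the data reach this precision at time $t_{k+1}$.

*The tree.* Draw a phase $j\in\{1,\dots,J\}$ and seeds $s_k\in\{1,\dots,L_k\}$, uniformly and independently. Denote by $v_{k,b}$ and $b_k(\theta)$ the objects of Lemma 2 for the seed $s_k$.

We build a tree whose levels are numbered $0,j,j+J,j+2J,\dots$. The root has one child for each point of $D_j$. A node of level $k\ge1$ has a centre $b\in D_k$. The centres of its children form a computed subset of $D_{k+J}$ that contains all $c$ with $d(b,c)\le2r_k$ and only points $c$ with $d(b,c)<3r_k$. This subset is nonempty. Along every infinite branch through the node, the centres converge to a point within $6r_k$ of $b$.

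Each node of level $k$ will receive a label $(q,w,S)$:

- the number $q\in(0,1]$ is its prior mass;
- the function $w$ of $x^{t_{k+1}}$, with values in $(0,1]$, is the share of $U$ assigned to it;
- the function $S$ of $x^{t_k}$, with values in $[1,H^{t_k}]$, records the largest likelihood ratio so far.

The root has $q=w=S=1$ and potential $\Phi=1$. The *potential* of any other node is

$$\Phi:=B_{k,b}[\ln S]+\frac1q\,\mathbf E_U\frac wS. \tag{6}$$

The first term is the regret already incurred, and the second is a reserve for future regret. The form of (6) comes from the Azéma–Yor martingales for a running maximum [12], cf. [13].

Consider a labelled node of level $k$. Let $l$ be the next level and let $C\subset D_l$ be the set of centres of its children. For a positive probability vector $\pi$ on $C$, put $B_\pi=\sum_{c}\pi_cB_{l,c}$ and

$$S_\pi:=\max\left\{S,\ \max_{t_{k+1}\le n\le t_l}\min\left\{H^n,\frac{w\,U(x^n)}{q\,B_\pi(x^n)}\right\}\right\}, \tag{7}$$

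where division by zero gives $+\infty$. If we choose $\pi$, then child $c$ receives the label $(q\pi_c,\,wv_{l,c},\,S_\pi)$. Its potential is

$$G_c(\pi):=B_{l,c}[\ln S_\pi]+\frac1{q\pi_c}\mathbf E_U\frac{wv_{l,c}}{S_\pi}.$$

Whatever $\pi$ we choose, the potential hardly grows on average.

**Lemma 4.** *For every positive $\pi$ we have $\sum_c\pi_cG_c(\pi)\le\Phi+\gamma_k$.*

*Proof.* Let $S_n$ be the maximum (7) restricted to times up to $n$, with $S_{t_{k+1}-1}=S$. For $n\ge t_{k+1}$, the functions $w$, $S_{n-1}$, and $S_n$ depend only on $x^n$. If $S_n>S_{n-1}$, then $qB_\pi(x^n)S_n\le wU(x^n)$. Using $\ln z\le z-1$, we obtain in all cases

$$B_\pi(x^n)\ln\frac{S_n}{S_{n-1}}\le B_\pi(x^n)S_n\left(\frac1{S_{n-1}}-\frac1{S_n}\right)\le\frac{wU(x^n)}q\left(\frac1{S_{n-1}}-\frac1{S_n}\right).$$

The value $B_\pi(x^n)$ is at least the sum of $B_\pi$ over the extensions of $x^n$ to length $t_l$. Summing over $x^n$ and then over $n$ therefore yields

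$$B_\pi[\ln S_\pi]+\frac1q\mathbf E_U\frac w{S_\pi}\le B_\pi[\ln S]+\frac1q\mathbf E_U\frac wS.$$

The left side is at least $\sum_c\pi_cG_c(\pi)$, because $\sum_{c\in C}v_{l,c}\le1$. At the root, the right side equals $1$. At any other node, two applications of (5) give $B_{l,c}[\ln S]\le\mathbf E_c\ln S\le B_{k,b}[\ln S]+\gamma_k$ for every $c\in C$. The claim follows. $\square$

A randomized choice of $\pi$ turns this bound on the average into a bound for each child.

**Lemma 5.** *An almost surely halting randomized procedure, given the node, its label, and the seeds, returns a rational probability vector $\pi$ such that for every $c\in C$,*

$$\pi_c\ge\gamma_l/|C|\qquad\text{and}\qquad\mathbf E\,G_c(\pi)\le e^{3\gamma_k}(\Phi+3\gamma_k).$$

*Proof.* Put $\gamma=\gamma_l$, $m=|C|$, $M=\lceil Ht_l+m/(q\gamma)+1\rceil$, and $N=\lceil Mm/\gamma^2\rceil$. Let $p^1$ be uniform on $C$. For $i=1,\dots,N$, perform the following steps.

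1. Set $\pi^i_c=(1-\gamma)p^i_c+\gamma/m$.
2. Draw a string $y$ of length $t_{l+1}$ from $U$. For each $c$, draw a string $z_c$ of length $t_l$ from $B_{l,c}$, where the missing mass corresponds to a failed draw.
3. Consider the estimate
$$\hat g_c=\ln S_{\pi^i}(z_c)+\frac{w(y)v_{l,c}(y)}{q\pi^i_cS_{\pi^i}(y)},$$
whose first term is zero if the draw failed. Compute an integer multiple $g^i_c$ of $\gamma/2$ that lies in $[\hat g_c,\hat g_c+\gamma]$.
4. Let $p^{i+1}_c$ be proportional to $p^i_c(1+\gamma g^i_c/M)$.

Return $\pi=\pi^I$, where $I$ is uniform on $\{1,\dots,N\}$.

We have $0\le g^i_c\le M$. Since $(1+\gamma)^u\le1+\gamma u$ for $u\in[0,1]$, comparing the unnormalized weight of $c$ with the total weight gives

$$\frac1m(1+\gamma)^{\sum_ig^i_c/M}\le\prod_i\left(1+\frac\gamma M\langle p^i,g^i\rangle\right)\le\exp\left(\frac\gamma M\sum_i\langle p^i,g^i\rangle\right).$$

As $\ln(1+\gamma)\ge\gamma/(1+\gamma)$ and $M\ln m\le\gamma^2N$, it follows that

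$$\frac1N\sum_ig^i_c\le(1+\gamma)\left(\frac1N\sum_i\langle p^i,g^i\rangle+\gamma\right).$$

Given the earlier rounds, the expectation of $g^i_c$ lies between $G_c(\pi^i)$ and $G_c(\pi^i)+\gamma$. Moreover $G_c\ge0$ and $p^i_c\le\pi^i_c/(1-\gamma)$. Taking expectations and applying Lemma 4, we get

$$\mathbf E\,G_c(\pi)\le(1+\gamma)\left(\frac{\Phi+\gamma_k}{1-\gamma}+2\gamma\right)\le e^{3\gamma_k}(\Phi+3\gamma_k).\qquad\square$$

We can now prove the main result.

**Theorem 1.** *For every compact estimable model, every computable code $U$, and every rational $\epsilon>0$, there is a computable prior $Q$ such that*

$$\mathbf E_\theta\sup_{n\ge0}\,\ln\frac{U(x^n)}{Y_Q(x^n)}\le1+\epsilon\qquad\text{for all }\theta\in\Theta.$$

*A program for $Q$ can be computed from $\epsilon$, a program for $U$, and programs witnessing conditions (i) and (ii) of Definition 1.*

*Proof.* It suffices to obtain the bound $1+O(\epsilon)$ with an absolute constant. Mix $U$ with the uniform measure, giving the latter weight $\epsilon$. Then approximate the conditional probabilities at time $n$ by rational ones, with relative error at most $\epsilon2^{-n}$. The result is a positive rational code that is at least $(1-\epsilon)^2U$. So we may assume that $U$ is as above.

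Let $Q'$ be the output distribution of the following algorithm. Draw the phase, and draw the seeds as they are needed. Start at the root. At each node, obtain $\pi$ from Lemma 5 and move to child $c$ with probability $\pi_c$. The visited centres converge at a computable rate, so $Q'$ is computable. Put $Q=(1-\epsilon)Q'+\epsilon Q_0$.

For the analysis, imagine that the procedure of Lemma 5 is run at every node of the tree, with independent coins. Let $\omega$ consist of these coins, the phase, and the seeds, and let $\mathbf E$ denote the expectation over $\omega$. Given $\omega$, the random descent defines a prior with a mixture $Y^\omega$, and $Y_{Q'}=\mathbf E\,Y^\omega$. A branch through child $c$ has its limit within $6r_l$ of $c$. Hence (4) gives, at every node,

$$Y^\omega(x)\ge qB_\pi(x)\qquad\text{for }|x|\le t_l. \tag{8}$$

Fix $\theta$. Since $d(b_k(\theta),b_{k+J}(\theta))<2r_k$, the points $b_j(\theta),b_{j+J}(\theta),\dots$ are the centres of a branch. This branch is determined by the phase and the seeds. Condition on these and iterate Lemma 5. As $\sum_k\gamma_k=2\epsilon$, every node of the branch has expected potential at most $e^{6\epsilon}(1+6\epsilon)$.

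At these nodes, (5) gives $\mathbf E_\theta\ln S\le\Phi+\epsilon$. Averaging over the seeds, (2) gives $\mathbf E\,\mathbf E_\theta[-\ln w]\le\epsilon$. The nonnegative functions $\ln(S/w)$ increase along the branch to a limit $\Lambda^\omega(\boldsymbol x)$. By monotone convergence,

$$\mathbf E\,\mathbf E_\theta\Lambda^\omega\le e^{6\epsilon}(1+6\epsilon)+2\epsilon. \tag{9}$$

Call $n\ge1$ *active* if $t_{k+1}\le n\le t_l$ for some consecutive levels $k<l$ of the tree. For such an $n$, apply (7) and (8) to the node of level $k$ on our branch. Since $w\le1$,

$$R_n(Y^\omega)\le\ln\min\left\{H^n,\frac{U(x^n)}{qB_\pi(x^n)}\right\}\le\ln\frac{S_\pi}w\le\Lambda^\omega(\boldsymbol x).$$

An inactive $n$ satisfies $t_k<n<t_{k+1}$ for some $k\equiv j\pmod J$. So the event $A_n$ that $n$ is active has probability at least $1-1/J$. Restricting the average over $\omega$ to $A_n$ and using Jensen's inequality, we obtain

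$$R_n(Y_{Q'})\le-\ln\Pr(A_n)+\mathbf E[R_n(Y^\omega)\mid A_n]\le\ln\frac J{J-1}+\frac J{J-1}\,\mathbf E\,\Lambda^\omega(\boldsymbol x).$$

The right side is nonnegative and does not depend on $n$. By (9), its $P_\theta$-expectation is at most $1+O(\epsilon)$. Lemma 3 completes the proof. $\square$

*Remark:* The regret is almost surely bounded at every $\theta$. Therefore $Y_Q$ inherits algorithmic optimality from $U$. If no enumerable semimeasure beats $U$ by more than a constant factor on almost all data from $P_\theta$, then the same holds for $Y_Q$.

## 4 The Case of Affine Families

The procedure of Lemma 5 samples strings and never sums over all of them. It is therefore efficient when the scales are polynomially related.

Call a model over a finite alphabet *affine* if the following conditions hold.

(a) The space $\Theta\subset\mathbb R^h$ is a convex polytope with rational vertices and nonempty interior. It carries the maximum metric, and its rational points are basic.

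(b) We have $P_\theta(x^n)=\prod_{i\le n}\ell_{x^i}(\theta)$, where the functions $\ell_x$ are affine and nonnegative on $\Theta$, and $\sum_a\ell_{xa}=1$. Their coefficients are rational and computable in polynomial time.

(c) Some polynomial-time estimator with values in $\mathbb Q^h$ has expected error $O(n^{-\alpha})$, uniformly in $\theta$, for an $\alpha>0$.

The full simplex of memoryless sources is affine. So is the family of Markov chains of a fixed order and initial state whose transition probabilities are at least a fixed positive rational. In both cases empirical frequencies serve as the estimator.

**Theorem 2.** *Fix an affine model, a rational $\epsilon>0$, and a code $U$ whose values are rational and computable in polynomial time. The prior $Q$ in Theorem 1 can be chosen so that:*

(i) *a sample from $Q$ can be produced with precision $\delta$ in expected time polynomial in $1/\delta$;*

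(ii) *a randomized algorithm computes $Y_Q(x^n)$ with relative error at most $\delta$, with probability at least $2/3$, in time polynomial in $n$ and $1/\delta$, for every string $x^n$.*

*The degrees of the polynomials depend on the model, $U$, and $\epsilon$.*

*Proof.* Take $Q_0$ uniform on $\Theta$; it can be sampled by rejection. For $\lambda=1/(n+1)$, the set $(1-\lambda)\theta+\lambda\Theta$ has $Q_0$-measure $\lambda^h$. On this set the likelihood of $x^n$ is at least $(1-\lambda)^nP_\theta(x^n)$. Hence

$$Y_0(x^n)\ge\frac{p(x^n)}{e(n+1)^h},\qquad p(x^n):=\max_\theta P_\theta(x^n), \tag{10}$$

which implies (3). We make $U$ positive by mixing it with the uniform measure.

(i) The functions $\ell_x$ take values in $[0,1]$ on a fixed ball, so they have a common integer Lipschitz constant $\kappa\ge1$. Condition (4) holds for

$$r_k=\frac{\gamma_k}{6\kappa|\mathbb X|Ht_k^2},\qquad B_{k,b}(x^n)=\prod_{i\le n}\max\{0,\ell_{x^i}(b)-6\kappa r_k\}.$$

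Both $B_{k,b}$ and $U$ can be evaluated in polynomial time and sampled symbol by symbol in expected polynomial time.

Since $t_k\ge2^{k-1}$, the numbers $1/\gamma_k$ and $1/r_k$ are polynomial in $t_k$. For $D_k$ take the convex combinations of the vertices whose coefficients have a common denominator of order $1/r_k$. Then $|D_k|$ and $L_k$ are polynomial in $t_k$. Using the estimator (c) in Lemma 2, we can make $t_{k+1}$ polynomial in $t_k$ and evaluate $v_{k,b}$ in polynomial time.

By Lemma 5, a node of level $k$ has $1/q\le\prod_{i=1}^k|D_i|/\gamma_i$. This product is polynomial in $t_k$, because $t_{i+1}\ge2t_i^2$. So $M$ and $N$ in Lemma 5 are polynomial in $t_l$. The rounding in step 3 keeps the bit lengths of all weights polynomial. The functions $w$ and $S_\pi$ are evaluated only at the sampled strings, from the vectors stored at the ancestors. Thus the descent to level $l$ takes expected time polynomial in $t_l$.

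Precision $\delta$ is reached once $t_l\ge1/\delta$. As $J$ is fixed, $t_{k+J}$ is polynomial in $t_k$. Hence the first such level has $t_l$ polynomial in $1/\delta$.

(ii) The likelihood $P_\theta(x^n)$ is a polynomial in $\theta$ of degree at most $n$. On a fixed convex body, the gradient of such a polynomial is bounded by $O(n^2)$ times its maximal absolute value [14]. So an error $\delta'$ in $\theta$ changes the likelihood by $O(n^2\delta'p(x^n))$.

By (10), $p(x^n)/Y_Q(x^n)=O(n^h)$. For $\theta\sim Q$, the likelihood has mean $Y_Q(x^n)$ and variance at most $p(x^n)Y_Q(x^n)$. By Chebyshev's inequality, we succeed with probability at least $5/6$ if we average it over $O(n^h/\delta^2)$ independent samples, each of precision a small constant times $\delta/n^{h+2}$. We draw the samples by (i) and abort after six times the bound on the expected running time. $\square$

## 5 Parameters at Which a Prior Can Be Improved

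Now let $\Theta=\mathbb Y^{\mathbb N}$ for a finite set of digits $\mathbb Y$. A parameter $\theta$ is *computably random* with respect to $Q$ if $\sup_mR(\theta^m)/Q(\theta^m)<\infty$ for every positive computable probability measure $R$. For the uniform measure, this notion is strictly weaker than Martin-Löf randomness [15].

We will show that it is the exact criterion when the enumerable competitors of [1,2] are replaced by computable ones. Related results on computable randomness under deterministic maps are due to Rute [16]. We need the following form of the well-known savings trick [15].

**Lemma 6.** *Let $U$ and $Y$ be computable codes over a finite alphabet, with $U$ positive. There are a computable code $V$ and open sets $O_1,O_2,\dots$ such that $V\ge2^iY$ as measures on $O_i$, and every $\boldsymbol x$ with $\sup_nU(x^n)/Y(x^n)=\infty$ belongs to all $O_i$.*

*Proof.* Since $U$ is positive, we can computably mark strings so that $z$ is marked if $U(z)>2\cdot4^iY(z)$ and only if $U(z)>4^iY(z)$. Let $O_i$ be the set of sequences with a marked prefix. Let $V_i$ agree with $U$ up to the first marked prefix $z$. On $[z]$, let it equal $4^iY$ plus the remaining mass $U(z)-4^iY(z)$, spread uniformly. Put $V=\sum_{i\ge1}2^{-i}V_i$. $\square$

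**Theorem 3.** *Consider a compact estimable model with $\Theta=\mathbb Y^{\mathbb N}$ and a computable prior $Q$.*

(i) *If $\theta$ is computably random with respect to $Q$, then $\sup_nU(x^n)/Y_Q(x^n)<\infty$ holds $P_\theta$-almost surely for every computable code $U$.*

(ii) *Otherwise there is a computable prior $Q^*$ such that $Y_{Q^*}(x^n)/Y_Q(x^n)\to\infty$ holds $P_\theta$-almost surely.*

*Proof.* Both claims pass from the binary encoding of Section 2 back to the original alphabet, so let $\mathbb X$ be finite. By Lemma 1 we can compute integers $n_m$ and maps $e_m:\mathbb X^{n_m}\to\mathbb Y^m$ such that $P_\vartheta(e_m\ne\vartheta^m)\le4^{-m}$ for all $\vartheta\in\Theta$.

(i) We may assume that $U$ is positive. Suppose that the supremum is infinite with $P_\theta$-probability $p>0$. Choose $m_0$ with $\sum_{m\ge m_0}4^{-m}<p/4$. Define a total computable map $g:\mathbb X^{\mathbb N}\to\Theta$ whose $m$-th digit is the $m$-th digit of $e_{\max\{m,m_0\}}$. Then $P_\vartheta(g=\vartheta)\ge1-p/4$ for all $\vartheta$.

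Apply Lemma 6 to $U$ and $Y_Q$, and put $R=V\circ g^{-1}$, which is computable. For each $i$, the function $\vartheta\mapsto P_\vartheta(O_i)$ is lower semicontinuous and at least $p$ at $\theta$. So it exceeds $p/2$ on some cylinder $[\theta^m]$. Consequently,

$$R(\theta^m)\ge2^i\,Y_Q\big(O_i\cap g^{-1}[\theta^m]\big)\ge2^iQ(\theta^m)\,p/4.$$

Mixing $R$ with the uniform measure, we see that $\theta$ is not computably random.

(ii) Lemma 6, applied on $\Theta$, gives a computable prior $R$ with the following property. For each $i$, we have $R\ge2^iQ$ on $[\theta^m]$ for all large $m$. Define

$$W(A):=\sum_{m\ge1}2^m\int P_\vartheta\big(A\cap\{e_m\ne\vartheta^m\}\big)\,dQ(\vartheta).$$

The $m$-th term has mass at most $2^{-m}$, so $W$ is a computable measure of mass at most $1$. Complete $(Y_R+W)/3$ to a positive computable code $U$ by adding a multiple of the uniform measure.

By the Borel–Cantelli lemma, $P_\theta$-almost surely $e_m=\theta^m$ for all large $m$. Given $i$, fix such an $m\ge i$ with $R\ge2^iQ$ on $[\theta^m]$. For all $n\ge n_m$,

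$$3U(x^n)\ge2^i\int_{[\theta^m]}P_\vartheta(x^n)\,dQ(\vartheta)+2^m\int_{\Theta\setminus[\theta^m]}P_\vartheta(x^n)\,dQ(\vartheta)\ge2^iY_Q(x^n).$$

Hence $U(x^n)/Y_Q(x^n)\to\infty$. Let $Q^*$ be the prior that Theorem 1 assigns to $U$. Then $U(x^n)/Y_{Q^*}(x^n)$ is almost surely bounded, and the claim follows. $\square$

## 6 Examples and Counterexamples

Definition 1 is easy to verify for memoryless sources, whatever their dimension.

*Example 1 (memoryless models).* Suppose that a memoryless model satisfies (i) and (ii), and that distinct parameters give distinct distributions. By compactness, the parameter is a continuous function of the distribution of one symbol. So the minimum distance estimator based on empirical frequencies is consistent, and Theorem 1 applies.

*Example 2 (the accessible description model).* In [2, Example 4], the observations are pairs $(k,\theta_k)$, where $\theta\in\mathbb Y^{\mathbb N}$ and the indices $k$ are drawn independently from a power law. If the exponent is computable, this is an infinite-dimensional instance of Example 1. Theorems 1 and 3 both apply.

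The remaining examples show what cannot be changed in Theorem 1.

*Example 3 (the constant).* Let the model consist of one memoryless binary source $P$ with $P(1)=1-\delta$, and let $U$ be concentrated on $111\ldots$. The initial run of ones has mean length $(1-\delta)/\delta$. Hence $\Delta(P,U)=\frac{1-\delta}\delta\ln\frac1{1-\delta}$, which tends to $1$ as $\delta\to0$. So no constant below $1$ works for all models.

*Example 4 (no compactness).* For $k\in\mathbb N$, let $P_k$ be concentrated on $0^k111\ldots$, and let $U$ be concentrated on $000\ldots$. Every prior satisfies $\Delta_k(Y_Q,U)\ge-\ln Q\{k,k+1,\dots\}$, which is unbounded in $k$. Compare [4, Theorem 2].

*Example 5 (no consistent estimator).* Let $A_0$ and $A_1$ be disjoint computably enumerable sets that no computable set separates, and let $\Theta=\{0,1\}^{\mathbb N}$. Let $C_n$ consist of those $\theta$ for which $\theta_i=a$ whenever $i\le n$ has been enumerated into $A_a$ within $n$ steps. The set $C=\bigcap_nC_n$ is nonempty.

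Under $P_\theta$, the first symbol is a pair $(i,z)$. The index $i\ge1$ has probability $2^{-i}$, and the bit $z$ equals $\theta_i$ with probability $2/3$. For $n\ge2$, the $n$-th symbol is $0$ if $\theta\in C_n$ and $1$ otherwise. This model satisfies (i) and (ii), and distinct parameters give distinct measures. Let $U$ give mass $2^{-i-1}$ to each sequence $(i,z)000\ldots$.

**Proposition 1.** *In Example 5, some prior has regret at most $\ln(3/2)$ at every parameter. However, if $Y_Q$ is computable, then $U(x^n)/Y_Q(x^n)\to\infty$ holds $P_\theta$-almost surely for every $\theta\in C$.*

*Proof.* For $\theta\in C$ we have $P_\theta\ge\frac23U$, so the point mass at $\theta$ proves the first claim.

Suppose that $Y_Q$ is computable and $Q(C)>0$. Fix $n\ge2$ with $Q(C)>\frac34Q(C_n)$, and put $a_i=Q(\theta_i=1\mid C_n)$. Then

$$\frac{Y_Q\big((i,1)0^{n-1}\big)}{Y_Q\big((i,0)0^{n-1}\big)+Y_Q\big((i,1)0^{n-1}\big)}=\frac{1+a_i}3,$$

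so the numbers $a_i$ are uniformly computable. They exceed $3/4$ on $A_1$ and are below $1/4$ on $A_0$. This yields a computable separating set, which is impossible.

Hence $Q(C)=0$. For data from $\theta\in C$ we get $Y_Q(x^n)\le Q(C_n)\to0$, whereas $U(x^n)$ is a positive constant. $\square$

## 7 Unions of Compact Models

Compactness can be relaxed if the constant is allowed to depend on the parameter.

**Theorem 4.** *Consider a sequence of compact estimable models with parameter spaces $\Theta_i$, for which conditions (i) and (ii) hold uniformly in $i$. Let $\lambda_i>0$ be computable weights that sum to $1$. For every computable code $U$ and rational $\epsilon>0$, there is a computable prior $Q$ on the disjoint union of the $\Theta_i$ such that*

$$\Delta_\theta(Y_Q,U)\le1+\epsilon-\ln\lambda_i\qquad\text{for all }i\text{ and }\theta\in\Theta_i.$$

*Proof.* By Theorem 1, priors $Q_i$ for the individual models can be computed uniformly in $i$. The prior $Q=\sum_i\lambda_iQ_i$ satisfies $Y_Q\ge\lambda_iY_{Q_i}$. $\square$

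The submodels may overlap, and Bayesian selection among them need not be consistent. The theorem covers the exponential families of [2, Example 1] when their kernel is computable and their parameter set is effectively open, since such a set is an effective union of compact boxes. It also covers the stationary Markov chains of all finite orders, over a finite alphabet, with positive transition probabilities. On each of these classes, every computable code has a computable Bayesian counterpart whose excess length is almost surely bounded for every source.

## References

1. Vovk, V.G., V'yugin, V.V.: On the empirical validity of the Bayesian method. J. Roy. Statist. Soc. B 55, 253–266 (1993)
2. Dębowski, Ł.: Computable Bayesian compression for uniformly discretizable statistical models. In: Algorithmic Learning Theory (ALT 2009). Springer (2009)
3. Wald, A.: Statistical Decision Functions. Wiley, New York (1950)
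4. Ryabko, D.: Finite-time optimality of Bayesian predictors. arXiv:1812.08292 (2018)
5. Levin, L.A.: Uniform tests of randomness. Soviet Math. Dokl. 17, 337–340 (1976)
6. Gács, P.: Lecture notes on descriptional complexity and randomness. arXiv:2105.04704 (2021)
7. Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games Econom. Behav. 29, 79–103 (1999)
8. Kraft, C.: Some conditions for consistency and uniform consistency of statistical procedures. Univ. California Publ. Statist. 2, 125–142 (1955)
9. Takahashi, H.: Algorithmic randomness and monotone complexity on product space. Inform. Comput. 209, 183–197 (2011)
10. Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput. 34, 358–372 (2005)
11. Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J.: Reproducibility in learning. In: Proc. 54th ACM Symposium on Theory of Computing (2022)
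12. Azéma, J., Yor, M.: Une solution simple au problème de Skorokhod. In: Séminaire de Probabilités XIII, pp. 90–115. Springer (1979)
13. Dawid, A.P., de Rooij, S., Shafer, G., Shen, A., Vereshchagin, N., Vovk, V.: Insuring against loss of evidence in game-theoretic probability. arXiv:1005.1811 (2010)
14. Wilhelmsen, D.R.: A Markov inequality in several dimensions. J. Approx. Theory 11, 216–220 (1974)
15. Downey, R.G., Hirschfeldt, D.R.: Algorithmic Randomness and Complexity. Springer, New York (2010)
16. Rute, J.: When does randomness come from randomness? Theoret. Comput. Sci. 635, 35–50 (2016)
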